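# Near-optimal reduction of the effective truncation dimension in stochastic programs with (log)normal data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Monte Carlo methods for stochastic programs with normal or lognormal data depend on how the covariance matrix is factorized. For a given integrand, let $\rho_k$ be the least variance that any factorization leaves outside its first $k$ variables. We give a randomized algorithm that, for given $r$ and $\delta>0$, finds with high probability a factorization leaving at most $\frac{r+1}{r+1-k}\rho_k+\delta$ outside its first $r$ variables, for all $k\le r$. For linear two-stage programs, the number of second-stage problems solved is polynomial in $r$, $1/\delta$ and the $L_4$ norm of the gradient, and independent of the dimension. Function values alone suffice, at polynomial cost, under an eighth moment bound and a logarithmic smoothness condition that permits jumps. With larger absolute constants, one factorization serves any finite set of first-stage decisions. Under a complexity hypothesis due to Bansal and Khot, no polynomial time algorithm achieves a better constant-factor trade-off between dimension and variance for mixed-integer two-stage integrands.

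## 1. Introduction

- Quasi-Monte Carlo (QMC) scenarios for a normal vector $\xi\in\mathbb R^d$ are generated as $\xi=A\eta+\mu$, where $\Sigma=AA^\top$ and $\eta$ is standard normal.

- The QMC error analysis for two-stage programs (Heitsch-Leövey-Römisch 16) requires an effective dimension of at most two. The lecture on that work from which this paper starts asks when this holds, and notes that the answer depends on $A$. In its production planning model the truncation dimension is 2 for principal components and 200 for the Cholesky matrix. How to find a good $A$ in general is left open.

- Known approaches and their guarantees:

  (a) *Fixed factorizations* (Cholesky, Brownian bridge, principal components). None is good for all integrands (Papageorgiou 02, Wang-Sloan 11).

  (b) *Factorizations built from gradients*, in particular from the eigenvectors of $\mathbb E[\nabla g\nabla g^\top]$ for the integrand $g$ (Imai-Tan 06, Constantine-Dow-Wang 14, Zahm et al. 20, Liu-Owen 23, Yu-Wang 26). These eigenvectors minimize an upper bound on the residual variance, but can be arbitrarily far from optimal (Section 5).

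  (c) *Smoothed gradient methods from learning theory* (De-Mossel-Neeman 21, Diakonikolas et al. 24). They compete, up to an error $\delta$, with functions of $k$ linear forms. The subspace they isolate has dimension polynomial in $k$, $1/\delta$ and a smoothness bound.

- **Main result** (Theorem 6, Corollary 7). Let the integrand satisfy one of the moment conditions (B1), (B2) of Section 5, and let $a,b>1$ with $\frac1a+\frac1b=1$. If some factorization has truncation dimension at most $k$ at level $\varepsilon$, we compute one with truncation dimension at most $ak$ at level $b\varepsilon+\delta$. For example, $a=b=2$ is allowed. The dimension $k$ itself is reached at level $(k+1)\varepsilon+\delta$. To our knowledge, no earlier polynomial time method has a guarantee with absolute constants.

- We also obtain a spectral characterization of the best attainable truncation dimension, up to these factors (Theorem 4), and a version for finitely many first-stage decisions (Theorem 8). Under a complexity hypothesis, no pair with $\frac1a+\frac1b>1$ is attainable in polynomial time for mixed-integer integrands (Theorem 11).

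- The method perturbs the input by anisotropic noise and adjusts the noise until no direction carries too much of the resulting loss. It draws on several earlier ideas:
  - The loss is allocated by the Aumann-Shapley formula (Aumann-Shapley 74; cf. Owen 14).
  - The search uses an auxiliary potential (Hart-Mas-Colell 89, Filmus-Ward 14).
  - The balance condition is an analogue of radial isotropy for point clouds (Tyler 87, Forster 02), which was used for subspace recovery by Hardt-Moitra 13.

  The factor $\frac{r+1}{r+1-k}$ also occurs in column selection for matrices (Guruswami-Sinop 12).

## 2. Effective dimension and covariance factorizations

Let $\Sigma$ be nonsingular and fix $A_0$ with $\Sigma=A_0A_0^\top$. For an integrand $f$ put
$$g(\eta)=f(A_0\eta+\mu),\qquad \eta\sim N(0,I).$$
In the lognormal case the componentwise exponential is included in $f$. We assume $g\in L_2$ and write $\sigma^2$ for its variance.

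For a subspace $V\subseteq\mathbb R^d$ let $P_V$ be the orthogonal projection onto $V$ and $Q_V=I-P_V$. Define
$$\rho(V)=\mathbb E\big(g(\eta)-\mathbb E[g(\eta)\mid P_V\eta]\big)^2,\qquad \rho_k=\min_{\dim V=k}\rho(V).$$
The minimum is attained, since $\rho$ is continuous by (1) below.

The factorizations of $\Sigma$ are the matrices $A=A_0U$ with $U$ orthogonal, and $A$ leads to the integrand $g\circ U$. Let $V_s$ be spanned by the first $s$ columns of $U$. The ANOVA terms of $g\circ U$ that involve only the first $s$ variables sum to the conditional expectation given these variables. Hence the effective truncation dimension (Caflisch-Morokoff-Owen 97) is
$$d_T(\varepsilon;A)=\min\{s\ge1:\rho(V_s)\le\varepsilon\sigma^2\},$$
and its best possible value is
$$d_T^*(\varepsilon)=\min_A d_T(\varepsilon;A)=\min\{k\ge1:\rho_k\le\varepsilon\sigma^2\}.$$
The effective superposition dimension satisfies $d_S(\varepsilon;A)\le d_T(\varepsilon;A)$.

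## 3. Sensitivity matrices of multivariate functions

**Idea:** Replace the projection $Q_V$ by any symmetric matrix $B$ with $0\preceq B\preceq I$, which describes partial resampling of $\eta$.

Let $\zeta$ be an independent copy of $\eta$ and put
$$\eta_B=(I-B)\eta+(2B-B^2)^{1/2}\zeta,\qquad \ell(B)=\tfrac12\mathbb E\big(g(\eta)-g(\eta_B)\big)^2 .$$
Then $\eta_B$ is standard normal and $\ell(Q_V)=\rho(V)$.

We use three standard facts about the Hermite expansion (Janson 97).

- It identifies $g$ with a sequence of symmetric tensors $g_m\in(\mathbb R^d)^{\otimes m}$, $m\ge0$, with $\sigma^2=\sum_{m\ge1}|g_m|^2$.
- Mehler's formula states that $\mathbb E[g(\eta)g(\eta_B)]=\sum_{m\ge0}\langle g_m,(I-B)^{\otimes m}g_m\rangle$.
- If $\nabla g\in L_2$, the coefficient of order $m-1$ of the directional derivative $\partial_vg$ is $\sqrt m\,g_m(v,\cdot)$.

It follows that
$$\ell(B)=\sum_{m\ge1}\big(|g_m|^2-\langle g_m,(I-B)^{\otimes m}g_m\rangle\big)\le\sigma^2. \tag{1}$$
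For $Y\succeq0$ define
$$D(B,Y)=\sum_{m\ge1}m\,\big\langle g_m,\big(Y\otimes(I-B)^{\otimes(m-1)}\big)g_m\big\rangle\in[0,\infty].$$
This expression is additive and positively homogeneous in $Y$. Tensor products preserve the order of positive semidefinite matrices, so **$D(B,Y)$ is nonincreasing in $B$**.

Differentiating each term of (1) along a segment, and using the symmetry of $g_m$ and monotone convergence, gives
$$\ell(B+Y)-\ell(B)=\int_0^1D(B+sY,Y)\,ds\qquad(B,Y\succeq0,\ B+Y\preceq I). \tag{2}$$
If $\nabla g\in L_2$, the three facts also give
$$D(B,Y)=\mathbb E\big[\nabla g(\eta)^\top Y\,\nabla g(\eta_B)\big]. \tag{3}$$

Now let $0\prec B\preceq I$. By (2), $\int_0^1D(tB,B)\,dt=\ell(B)<\infty$. Every $Y\succeq0$ is bounded by a multiple of $B$. Hence there is a unique matrix $G(B)\succeq0$ with
$$\operatorname{tr}(G(B)Y)=\int_0^1D(tB,Y)\,dt\qquad(Y\succeq0).$$
We define the *sensitivity matrix* and the *potential* by
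$$M(B)=B^{1/2}G(B)B^{1/2},\qquad J(B)=\int_0^1\ell(tB)\,\frac{dt}t .$$
By (1), and because $\ell(tI)$ is nondecreasing in $t$,
$$J(I)=\sum_{m\ge1}\Big(1+\frac12+\dots+\frac1m\Big)|g_m|^2,\qquad \ell(tI)\le\frac{J(I)}{\log(1/t)}\quad(0<t<1). \tag{4}$$

**Lemma 1.** Let all arguments of $\ell$ and $J$ lie between $0$ and $I$.

(a) The function $\ell$ is nondecreasing and subadditive, and $\ell(sC)\ge s\,\ell(C)$ for $s\in[0,1]$.

(b) If $B\succ0$, then $\operatorname{tr}M(B)=\ell(B)$.

(c) If $B\succ0$ and $0\preceq C\preceq B$, then $\ell(C)\ge\operatorname{tr}(G(B)C)$.

(d) If $J(I)<\infty$, $B\succ0$ and $B'-B$ is positive or negative semidefinite, then
$$J(B')\le J(B)+\operatorname{tr}\big(G(B)(B'-B)\big).$$

*Proof.* Each claim follows from (2) and the monotonicity of $D$.

(a) We have $0\le\ell(B+Y)-\ell(B)\le\int_0^1D(sY,Y)\,ds=\ell(Y)$. Moreover, $\ell(sC)=s\int_0^1D(tsC,C)\,dt\ge s\,\ell(C)$.

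(b) This is the identity $\int_0^1D(tB,B)\,dt=\ell(B)$.

(c) We have $\ell(C)=\int_0^1D(tC,C)\,dt\ge\int_0^1D(tB,C)\,dt$.

(d) Let $Y\succeq0$. If $B'=B+Y$, then
$$\ell(tB')-\ell(tB)=t\int_0^1D(tB+stY,Y)\,ds\le tD(tB,Y).$$
If $B'=B-Y$, then
$$\ell(tB)-\ell(tB')=t\int_0^1D(tB'+stY,Y)\,ds\ge tD(tB,Y).$$
Divide by $t$ and integrate. ∎

Let $\lambda_1\ge\dots\ge\lambda_d$ denote the eigenvalues of a symmetric matrix, and put
$$\tau_k=\sup_{0\prec B\preceq I}\ \sum_{j>k}\lambda_j(M(B)).$$
The next result shows that each sensitivity matrix gives a lower bound valid for all factorizations.

**Proposition 2.** For $0\le k\le d$ we have $\tau_k\le\rho_k$.

*Proof.* Let $\dim V=k$ and $0\prec B\preceq I$. Put $Z=(B^{1/2}V)^\perp$ and $C=B^{1/2}P_ZB^{1/2}$. Then $0\preceq C\preceq B\preceq I$ and $C$ vanishes on $V$, so $C\preceq Q_V$. By Lemma 1(a) and (c),
$$\rho(V)=\ell(Q_V)\ge\ell(C)\ge\operatorname{tr}(G(B)C)=\operatorname{tr}(P_ZM(B)).$$
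Since $\dim Z=d-k$, Ky Fan's principle bounds the last term from below by the sum of the $d-k$ smallest eigenvalues of $M(B)$. ∎

## 4. Dimension reduction by balancing

We look for $B$ such that $M(B)$ is at most about $\lambda$ in every direction, and about equal to $\lambda$ in the directions where $B$ is not close to $I$.

Let $1\le r<d$ and $0<\delta\le1$. Put
$$\theta=\frac{\delta}{2(r+1)},\qquad \kappa=\frac\theta{16},\qquad \Delta=\theta\kappa .$$

**Algorithm.** For $\lambda=\theta,2\theta,3\theta,\dots$ perform the following run, starting from $B=I$.

1. Obtain a symmetric matrix $\hat M$ with $\|\hat M-M(B)\|\le\Delta$ in operator norm. Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue less than $1-\kappa$.
2. If a unit vector $u$ satisfies $u^\top\hat Mu>(1+3\kappa)\lambda$, replace $B$ by $B^{1/2}(I-\kappa uu^\top)B^{1/2}$ and go to step 1.
3. If a unit vector $u\in V$ satisfies $u^\top\hat Mu<(1-3\kappa)\lambda$, replace $B$ by $B^{1/2}(I+\kappa uu^\top)B^{1/2}$ and go to step 1.
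4. End the run. If $\dim V\le r$, return $V$. Otherwise take the next $\lambda$.

**Proposition 3.** Let $\sigma^2\le1$ and $J(I)\le H<\infty$. The algorithm executes step 1 at most
$$n_0=\frac4\delta\Big(1+\frac H{\theta\kappa^2}\Big)$$
times. It returns $V$ with $\dim V\le r$ and
$$\rho(V)\le\min_{0\le k\le r}\frac{r+1}{r+1-k}\,\tau_k+\delta .$$

*Proof.* *Every run ends.* Both updates preserve $0\prec B\preceq I$. For step 3, note that $V$ is invariant under $B$, that only the block belonging to $V$ changes, and that $(1+\kappa)(1-\kappa)<1$.

Consider
$$\Psi(B)=J(B)-\lambda\log\det B .$$
It is nonnegative, and $\Psi(I)\le H$. By Lemma 1(d), replacing $B$ by $B^{1/2}(I+suu^\top)B^{1/2}$ changes $\Psi$ by at most
$$s\,u^\top M(B)u-\lambda\log(1+s)\le s\big(u^\top M(B)u-\lambda\big)+\lambda s^2\qquad(|s|\le\tfrac12).$$
Recall that $\Delta\le\kappa\lambda$. In step 2 we therefore have $s=-\kappa$ and $u^\top M(B)u\ge(1+2\kappa)\lambda$. In step 3 we have $s=\kappa$ and $u^\top M(B)u\le(1-2\kappa)\lambda$. In both cases $\Psi$ decreases by at least $\lambda\kappa^2$. So a run has at most $H/(\theta\kappa^2)$ updates.

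*The state at the end of a run.* At that point $M(B)\preceq(1+4\kappa)\lambda I$, and $u^\top M(B)u\ge(1-4\kappa)\lambda$ for all unit vectors $u\in V$. Taking traces and using Lemma 1(b), we obtain for all $k$
$$(1-4\kappa)\lambda\dim V\le\ell(B)\le(1+4\kappa)\lambda k+\tau_k. \tag{5}$$
Since $B\succeq(1-\kappa)Q_V$, Lemma 1(a) gives
$$(1-\kappa)\rho(V)\le\ell(B). \tag{6}$$

*The value of $\lambda$ at termination.* Let $\bar\tau$ be the minimum in the statement, and let it be attained at $k$. Then $\bar\tau\le\tau_0\le1$. Let $\lambda^*$ be the multiple of $\theta$ in the interval $[\frac{\bar\tau}{r+1}+\theta,\frac{\bar\tau}{r+1}+2\theta)$. Then
$$(r+1)\lambda^*<\bar\tau+\delta\le2,\qquad \tau_k\le(r+1-k)\lambda^*-\theta .$$
In particular $8\kappa(r+1)\lambda^*<\theta$. For every run with $\lambda\le\lambda^*$, the right inequality in (5) now yields
$$\ell(B)\le(1+4\kappa)(r+1)\lambda^*-\theta<(1-4\kappa)(r+1)\lambda^*. \tag{7}$$
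For $\lambda=\lambda^*$, (7) and the left inequality in (5) force $\dim V<r+1$. So the algorithm stops at some $\lambda\le\lambda^*$, after at most $\lambda^*/\theta<4/\delta$ runs. By (6) and (7), its output satisfies $\rho(V)\le(r+1)\lambda^*<\bar\tau+\delta$. ∎

The proof uses no convexity of $\Psi$. Every approximately stationary point is good enough.

**Theorem 4.** For every $g\in L_2$ and all $0\le k\le r$ with $1\le r<d$,
$$\frac{r+1-k}{r+1}\,\rho_r\le\tau_k\le\rho_k .$$

*Proof.* The right inequality is Proposition 2. For polynomials, the left one follows from Proposition 3 by scaling, taking $\hat M=M(B)$ and letting $\delta\to0$.

For general $g$, delete the Hermite terms of order greater than $n$. Each order contributes a positive semidefinite summand to $M(B)$, so $\tau_k$ does not increase. By (1), $\rho_r$ decreases by at most $\sum_{m>n}|g_m|^2$. Let $n\to\infty$. ∎

**Question:** When does a factorization with effective dimension at most two exist?

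**Answer for the truncation dimension:** The condition $\tau_2\le\varepsilon\sigma^2$ is necessary for $d_T^*(\varepsilon)\le2$. It is sufficient for the existence of $A$ with $d_S(3\varepsilon;A)\le d_T(3\varepsilon;A)\le2$.

**Remark.** If $g$ has a single Hermite order $m$, then $\rho_k$ is the squared error of the best symmetric Tucker approximation of rank $k$ to $g_m$. The higher-order singular value decomposition attains $m\rho_k$ at rank $k$ (De Lathauwer-De Moor-Vandewalle 00). The factors above do not depend on $m$.

## 5. Two-stage stochastic programs

It remains to carry out step 1 from evaluations of the integrand. We use either of two assumptions. Their bounds equal to one only fix the scale of $g$.

**Assumptions:**

**(B1)** $g$ is locally Lipschitz and $\mathbb E|\nabla g|^4\le1$. An evaluation returns $\nabla g(\eta)$.

**(B2)** $\mathbb E|g-\mathbb Eg|^8\le1$, and $J(I)\le H$ for a known $H\ge1$. An evaluation returns $g(\eta)$.

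Under (B1), (4) gives $\sigma^2\le J(I)\le\sum_m m|g_m|^2=\mathbb E|\nabla g|^2\le1$, and we put $H=1$.

Consider a linear two-stage integrand
$$f(x,\xi)=\langle c,x\rangle+\min\{\langle q(\xi),y\rangle:Wy=h(\xi)-T(\xi)x,\ y\ge0\},$$
where $q,h,T$ are affine and the decision $x$ is fixed. Suppose that the second stage is primal and dual feasible on the support of $\xi$. Then $f(x,\cdot)$ is continuous and has finitely many linear-quadratic pieces (Walkup-Wets 69). Hence **(B1) holds after scaling**, for normal and for lognormal $\xi$. For almost every $\xi$, an optimal basis stays optimal nearby and determines the gradient. So one evaluation costs one linear program.

Assumption (B2) is meant for rougher integrands. If $\sigma^2\le1$ and $\ell(tI)\le Kt^\alpha$ with $K\ge1$ and $\alpha>0$, then
$$J(I)\le\int_0^1\min\{1,Kt^\alpha\}\,\frac{dt}t=\frac{1+\log K}\alpha .$$
Thus Lipschitz constants enter only through their logarithm. Jumps are allowed: the indicator of a polyhedron satisfies the bound with $\alpha=\frac12$.

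**Lemma 5.** Let $0\prec B\preceq I$ and $\Delta,\beta\in(0,1)$. With probability at least $1-\beta$, the matrix $M(B)$ can be estimated within $\Delta$ in operator norm from

- $O(\Delta^{-2}\beta^{-1})$ evaluations under (B1),
- $O(d^2H^2\Delta^{-4}\beta^{-1})$ evaluations under (B2).

*Proof.* In each case we average independent copies of a random matrix $Z$, symmetrize, and apply Chebyshev's inequality in the Frobenius norm $\|\cdot\|_F$.

Under (B1), take $t$ uniform on $[0,1]$ and
$$Z=B^{1/2}\nabla g(\eta)\nabla g(\eta_{tB})^\top B^{1/2}.$$
The pair $(\eta,\eta_{tB})$ is exchangeable, so $\mathbb EZ$ is symmetric. By (3) it equals $M(B)$. The Cauchy-Schwarz inequality gives $\mathbb E\|Z\|_F^2\le1$.

Under (B2), fix $t\in(0,1]$ and put
$$R=I-tB,\qquad S=(I-R^2)^{1/2},\qquad \eta'=R\eta+S\zeta,\qquad \zeta'=S\eta-R\zeta .$$
Then $\eta'=\eta_{tB}$, the vector $\zeta'$ is standard normal and independent of $\eta'$, and
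$$\mathbb E\zeta'\eta^\top=\mathbb E\eta'\zeta^\top=S,\qquad \mathbb E\zeta'\zeta^\top=-R .$$
For a polynomial $F(\eta,\eta')$, two Gaussian integrations by parts give
$$\mathbb E\big[F\,(\zeta'\zeta^\top+R)\big]=S\,\mathbb E\big[\nabla_\eta\nabla_{\eta'}^\top F\big]\,S .$$
Let $g$ first be a polynomial and take $F=-\frac12(g(\eta)-g(\eta'))^2$. By (3), the right side is $SN_tS$, where $N_t\succeq0$ is defined by $\operatorname{tr}(N_tY)=D(tB,Y)$. Since $\|R\|<1$, both sides are continuous in $g\in L_8$. The identity therefore extends to all such $g$ by density.

We have $S^2=tB(I+R)$, and these matrices commute. So
$$Z_t=-\tfrac12\big(g(\eta)-g(\eta')\big)^2\,(I+R)^{-1/2}(\zeta'\zeta^\top+R)(I+R)^{-1/2}$$
has expectation $tB^{1/2}N_tB^{1/2}$. The $L_4$ norms of $(g(\eta)-g(\eta'))^2$ and of $\|\zeta'\zeta^\top+R\|_F$ are at most $4$ and $5d$, respectively. Hence $\mathbb E\|Z_t\|_F^2\le100d^2$.

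Let $\Lambda=2H/\Delta$, draw $\log t$ uniformly from $[-\Lambda,0]$, and put $Z=\Lambda Z_t$. Then $\mathbb E\|Z\|_F^2\le100d^2\Lambda^2$, and
$$M(B)-\mathbb EZ=\int_0^{e^{-\Lambda}}B^{1/2}N_tB^{1/2}\,dt .$$
This matrix is positive semidefinite. By (2) and (4), its trace is $\ell(e^{-\Lambda}B)\le H/\Lambda=\Delta/2$. ∎

We count evaluations of the integrand and operations on real numbers. The operations include elementary functions, symmetric eigendecompositions and the generation of uniform and normal variables.

**Theorem 6.** Assume (B1) or (B2), and let $1\le r<d$ and $\delta,\beta\in(0,1)$. A randomized algorithm finds, with probability at least $1-\beta$, a subspace $V$ with $\dim V\le r$ and
$$\boxed{\ \rho(V)\le\frac{r+1}{r+1-k}\,\rho_k+\delta\qquad\text{for all }k\le r.\ }$$
Under (B1), the number of evaluations is polynomial in $r$, $1/\delta$, $1/\beta$ and independent of $d$. Under (B2), it is polynomial in $d$, $H$, $1/\delta$, $1/\beta$. In both cases the number of operations is polynomial in $d$, $H$, $1/\delta$, $1/\beta$.

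*Proof.* Carry out step 1 by Lemma 5, each time with fresh samples and failure probability $\beta/n_0$. Abort if more than $n_0$ estimates are requested. With probability at least $1-\beta$ all estimates are accurate, and then Propositions 2 and 3 apply. ∎

**Corollary 7.** Assume (B1) or (B2), and let $\sigma\ge\sigma_0>0$ with $\sigma_0$ known. Each of the following can be computed with probability at least $1-\beta$, at a cost polynomial in $d$, $H$, $1/\sigma_0$, $1/\delta$, $1/\beta$.

(a) Given $k$ and $a,b>1$ with $\frac1a+\frac1b=1$: a factorization $A$ such that $d_T^*(\varepsilon)\le k$ implies $d_T(b\varepsilon+\delta;A)\le ak$.

(b) Given $k$: a factorization $A$ such that $d_T^*(\varepsilon)\le k$ implies $d_T((k+1)\varepsilon+\delta;A)\le k$.

(c) A single factorization $A$ with $d_T(2\varepsilon+\delta;A)\le8\,d_T^*(\varepsilon)$ for all $\varepsilon\ge0$.

*Proof.* Use Theorem 6 with tolerance $\delta\sigma_0^2$, and take $V=\mathbb R^d$ whenever $r\ge d$.

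For (a) take $r=\lfloor ak\rfloor$. Then $r+1>ak$, so the factor is less than $b$. For (b) take $r=k$. In both cases let the leading columns of $U$ span $V$.

For (c), compute $V^{(j)}$ with $r=2^j-1$ for $j=1,2,\dots$ until $r\ge d$, dividing $\beta$ among the runs. Choose $U$ such that each sum $V^{(1)}+\dots+V^{(j)}$ is spanned by leading columns. Let $k=d_T^*(\varepsilon)$, and let $j$ be minimal with $2^{j-1}\ge k$. Then $\rho(V^{(j)})\le2\rho_k+\delta\sigma^2$, and the $j$th sum has dimension less than $2^{j+1}<8k$. ∎

**Example.** The eigenvectors of $\mathbb E[\nabla g\nabla g^\top]$ admit no such guarantee. Let
$$g(\eta)=\eta_d+\sum_{j<d}\varphi(\eta_j),$$
where $\varphi$ is even and $\mathbb E\varphi'(\eta_1)^2=2$. The gradient matrix is $\operatorname{diag}(2,\dots,2,1)$, so its $d-1$ leading eigenvectors leave the variance $1$. On the other hand, $\rho_1\le d\operatorname{Var}\varphi(\eta_1)$, which can be arbitrarily small:

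- For linear simple recourse, $\varphi(s)=c\max\{|s|-t,0\}$ with $c$ fixed by the normalization, we have $\operatorname{Var}\varphi\le4/t^2$. This follows from $\mathbb P(\eta_1>t+s\mid\eta_1>t)\le e^{-ts}$.
- For integer recourse, $\varphi(s)=\sqrt2\operatorname{dist}(s,h\mathbb Z)$, we have $\operatorname{Var}\varphi\le h^2$.

Isotropic smoothing before taking gradients does not remove the difficulty. With normalized Hermite polynomials $h_m$ and $m\ge3$, let
$$g(\eta)=h_{m-1}(\eta_1)\eta_2+m^{-1/3}\sum_{j\ge3}h_m(\eta_j).$$
Ornstein-Uhlenbeck smoothing only multiplies $g$ by a constant. The gradient matrix is $\operatorname{diag}(m-1,1,m^{1/3},\dots,m^{1/3})$. Again its $d-1$ leading eigenvectors leave the variance $1$, whereas $\rho_2\le d\,m^{-2/3}$.

## 6. Dimension reduction for several first-stage decisions

Stability estimates for stochastic programs involve the largest quadrature error over the decisions. Let $g^1,\dots,g^N$ be the integrands of $N$ decisions. We mark the associated quantities by the same superscript and put
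$$\rho_k^{\max}=\min_{\dim V=k}\ \max_i\rho^i(V).$$

**Theorem 8.** Let all $g^i$ satisfy (B1), or let all satisfy (B2), and let $1\le k\le d$. At a cost polynomial in $N$, $d$, $H$, $1/\delta$, $1/\beta$, one finds with probability at least $1-\beta$ a subspace $V$ with
$$\dim V\le8k,\qquad \max_i\rho^i(V)\le40\,\rho_k^{\max}+\delta .$$

*Proof.* Put $r=2k-1$ and $\delta'=\delta/100$. We may assume $r<d$ and $N\ge2$.

*Step 1: subspaces that are good on average.* Let $p$ be a probability vector. Lemma 1 is preserved when $\ell^i,G^i,M^i,J^i$ are averaged with weights $p_i$. Hence so are Propositions 2 and 3. In Lemma 5 one first draws $i$ according to $p$. Theorem 6 therefore yields $V$ with
$$\dim V\le r,\qquad \sum_ip_i\rho^i(V)\le2\rho_k^{\max}+\delta'.$$
Each $\rho^i(V)\in[0,1]$ can be estimated within $\delta'$ by sampling. Under (B1) use (2) and (3), and under (B2) use the definition of $\ell$.

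The exponential weights rule (Cesa-Bianchi-Lugosi 06, Theorem 2.2) chooses probability vectors $p^j$ from the past such that, for any successively revealed $z^j\in[0,1]^N$,
$$\max_i\frac1n\sum_{j=1}^nz_i^j\le\frac1n\sum_{j=1}^n\langle p^j,z^j\rangle+\sqrt{\frac{\log N}{2n}} .$$
Take $n=\lceil\log N/\delta'^2\rceil$. Let $V_j$ be the subspace computed for $p^j$, and let $z^j_i\in[0,1]$ be the estimate of $\rho^i(V_j)$. Dividing $\beta$ among all calls and estimates, we obtain
$$\frac1n\sum_{j=1}^n\rho^i(V_j)\le2\rho_k^{\max}+4\delta'\qquad\text{for all }i. \tag{8}$$

*Step 2: merging the subspaces.* Let $s=e^{-H/\delta'}$ and $Y_j=Q_{V_j}+sP_{V_j}$. Lemma 1(a) and (4) give
$$\ell^i(Y_j)\le\rho^i(V_j)+\delta'. \tag{9}$$
For $B\succ0$ define
$$C_j(B)=\big(Y_j^{-1}+\tfrac14B^{-1}\big)^{-1},\qquad \mathcal F(B)=\frac1n\sum_{j=1}^nC_j(B).$$
The map $\mathcal F$ is order preserving, $\mathcal F(I)\preceq I$, and $\mathcal F(\frac34sI)\succeq\frac34sI$. So its iterates from $I$ decrease and stay above $\frac34sI$.

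Whenever $\mathcal F(B)\succeq\frac45B$ fails for an iterate $B$, we have $\det\mathcal F(B)\le\frac45\det B$. After $O(dH/\delta')$ iterations we therefore reach a matrix $B$ with
$$\tfrac45B\preceq\mathcal F(B)\preceq B. \tag{10}$$
Let $V$ be spanned by the eigenvectors of $B$ with eigenvalue less than $\frac14$, and write $C_j=C_j(B)$.

*Step 3: the dimension of $V$.* The matrix $Y_j^{-1}-I$ is positive semidefinite of rank at most $r$. Hence
$$B^{-1/2}C_jB^{-1/2}=\big(B^{1/2}Y_j^{-1}B^{1/2}+\tfrac14I\big)^{-1}=\big(B+\tfrac14I\big)^{-1}-K_j,$$
where $0\preceq K_j\preceq4I$ and $\operatorname{rank}K_j\le r$. Average over $j$ and take the trace over $V$. By the right inequality in (10), $\dim V\ge2\dim V-4r$. Thus $\dim V\le4r<8k$.

*Step 4: the residual variance.* We have $\frac14C_j\preceq Y_j$ and $\frac14C_j\preceq B$. By Lemma 1 and (10),
$$\frac1n\sum_j\ell^i(Y_j)\ge\tfrac14\operatorname{tr}\big(G^i(B)\mathcal F(B)\big)\ge\tfrac15\ell^i(B)\ge\tfrac1{20}\rho^i(V).$$
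The last inequality uses $B\succeq\frac14Q_V$. Together with (8) and (9), this gives $\rho^i(V)\le40\rho_k^{\max}+100\delta'$. ∎

## 7. QMC quadrature error estimates

The residual variance is the exact leading constant in the error of a QMC rule padded with Monte Carlo coordinates.

Let $A=A_0U$, and let $V$ be spanned by the first $r$ columns of $U$. Generate the first $r$ coordinates of $\eta^1,\dots,\eta^n$ from a Sobol' sequence with nested uniform scrambling, by inverting the normal distribution function. Draw all other coordinates independently from $N(0,1)$.

**Proposition 9.** If $g\in L_2$, then as $n\to\infty$ through powers of two,
$$\mathbb E\Big(\frac1n\sum_{j=1}^nf(A\eta^j+\mu)-\mathbb Ef(\xi)\Big)^2=\frac{\rho(V)}n+o\Big(\frac1n\Big).$$

*Proof.* Write $g\circ U=\bar g+\tilde g$, where $\bar g$ is the conditional expectation given the first $r$ variables. Given the scrambled points, the values $\tilde g(\eta^j)$ are independent and centered. They contribute exactly $\rho(V)/n$, and there is no cross term. The variance of scrambled Sobol' quadrature is $o(1/n)$ for every square integrable function (Owen 98), in particular for $\bar g$. ∎

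With $2k-1$ QMC coordinates, the factorization of Theorem 6 therefore has a leading constant of at most $2\rho_k+\delta$. No factorization achieves less than $\rho_k$ with $k$ QMC coordinates.

## 8. Optimality of the constants

**Question:** Can the trade-off $\frac1a+\frac1b=1$ be improved?

We consider sums of functions of the form
$$\operatorname{dist}(\langle w,\eta\rangle,\mathbb Z)=\min\{y^++y^-:\ z+y^+-y^-=\langle w,\eta\rangle,\ z\in\mathbb Z,\ y^\pm\ge0\}$$
with integer vectors $w$. These are mixed-integer two-stage integrands with normal right-hand sides. They are bounded, and the logarithm of their Lipschitz constant is polynomial in the input length. So they satisfy (B2) with polynomially bounded scale and $H$.

The following construction turns dimension reduction for such integrands into a subspace recovery problem of the kind shown to be hard by Hardt-Moitra 13. Put $\psi(t)=\operatorname{dist}(t,\mathbb Z)-\frac14$.

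**Lemma 10.** Let $\omega_1,\dots,\omega_N\in\mathbb Z^d$ be nonzero and pairwise linearly independent, with $|\omega_p|\le\Omega$, and let $\delta\in(0,1)$. One can compute an integer $K$, with $\log K$ polynomial in $d$ and $\log(N\Omega/\delta)$, with the following property. Let
$$g(\eta)=\sqrt{48/N}\,\sum_{p=1}^N\psi(K\langle\omega_p,\eta\rangle),\qquad \mathcal I(V)=\{p:\operatorname{dist}(\omega_p,V)^2\le1/K\}.$$
Then for every subspace $V$, the vectors $\omega_p$ with $p\in\mathcal I(V)$ span a space of dimension at most $\dim V$, and
$$1-\frac{|\mathcal I(V)|}N-\delta\le\rho(V)\le1-\frac{|\{p:\omega_p\in V\}|}N+\delta. \tag{11}$$

*Proof.* Suppose that $\dim V+1$ of these vectors are independent. The integer matrix having them as columns has Gram determinant at least one and norm at most $\sqrt d\,\Omega$. Its smallest singular value is therefore at least $(\sqrt d\,\Omega)^{-d}$. But the matrix lies within $\sqrt{d/K}$ of one with smaller rank. This is impossible for $K>d(d\Omega^2)^d$.

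The Fourier coefficients $c_n$ of $\psi$ satisfy $c_0=0$, $\sum|c_n|=\frac14$ and $\sum|c_n|^2=\frac1{48}$. Also, $\mathbb Ee^{2\pi i\langle v,\eta\rangle}=e^{-2\pi^2|v|^2}$. The vectors $Kn\omega_p$ with $n\ne0$ are at mutual distance at least $K$. Put $\gamma=3Ne^{-K}$. Then the part $g_{\mathcal I}$ of $g$ belonging to an index set $\mathcal I$ satisfies
$$\Big|\,\mathbb Eg_{\mathcal I}^2-|\mathcal I|/N\,\Big|\le\gamma .$$
The terms with $\omega_p\in V$ are functions of $P_V\eta$. This proves the upper bound in (11) with error $\gamma$.

For $p\notin\mathcal I(V)$ and $n\neq0$, the conditional expectation of $e^{2\pi inK\langle\omega_p,\eta\rangle}$ given $P_V\eta$ has modulus at most $e^{-2\pi^2K}$. Hence
$$\big\|\mathbb E[g\mid P_V\eta]\big\|_2\le\|g_{\mathcal I(V)}\|_2+\gamma .$$
Since $\rho(V)=\|g\|_2^2-\|\mathbb E[g\mid P_V\eta]\|_2^2$, the lower bound follows with error $6\gamma$ if $\gamma\le1$. It remains to choose $K$ so large that also $6\gamma\le\delta$. ∎

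**Remark.** The factor in Theorem 4 is sharp. Take $d=r+1$ and $\omega_p=(1,p,\dots,p^r)$. Then $|\mathcal I(V)|\le r$ whenever $\dim V=r$, so $\rho_r\ge1-r/N-\delta$. On the other hand, $\operatorname{tr}M(B)\le\sigma^2\le1+\delta$ gives $\tau_k\le\frac{r+1-k}{r+1}(1+\delta)$.

For arbitrary algorithms we need a complexity assumption. For a bipartite graph with vertex classes $E$ and $C$, let $\Gamma(T)\subseteq C$ denote the neighborhood of $T\subseteq E$.

**(BK)** For every rational $\alpha\in(0,1)$ and every small $\delta>0$, no randomized polynomial time algorithm distinguishes the following two cases:

(i) some $T$ has $|T|\ge(\alpha-\delta)|E|$ and $|\Gamma(T)|\le(\alpha+\delta)|C|$;

(ii) every $T$ with $|T|\ge\delta|E|$ has $|\Gamma(T)|>(1-\delta)|C|$.

This distinction is NP-hard under the variant of the Unique Games Conjecture introduced in Bansal-Khot 09 (see also Svensson 11). So (BK) follows from that conjecture together with $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

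**Theorem 11.** Assume (BK), and let $a,b>1$ with $\frac1a+\frac1b>1$. Then there is $\delta>0$ such that no randomized polynomial time Turing machine solves the following problem with probability $2/3$. Given $k$ and integer vectors $w_1,\dots,w_N$, find a rational subspace $V$ with
$$\dim V\le ak,\qquad \rho(V)\le b\rho_k+\delta\sigma^2$$
for the integrand $\sum_p\operatorname{dist}(\langle w_p,\eta\rangle,\mathbb Z)$.

*Proof.* Choose a rational $\alpha$ with $1-\frac1b<\alpha<\frac1a$. Then choose a small rational $\delta>0$ with
$$a(\alpha+\delta)<1-\delta,\qquad b(1-\alpha+2\delta)+2\delta<1-3\delta .$$
Given a graph, let $C=\{2,\dots,n+1\}$. Put $d=n+2$, with coordinates indexed by $0,\dots,n+1$, and $k=\lfloor(\alpha+\delta)n\rfloor+2$. Graphs with bounded $n$ can be treated by enumeration, so we may assume $ak\le(1-\delta)n$.

Let $\nu=\lceil d/\delta\rceil$ and $N=\nu|E|$. Partition the indices $1,\dots,N$ into groups of size $\nu$, one for each $e\in E$. For $p$ in the group of $e$, let $\omega_p$ have the entry $p^i$ at each coordinate $i\in\{0,1\}\cup\Gamma(e)$, and zeros elsewhere.

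The first two coordinates show that these vectors are pairwise independent. Generalized Vandermonde matrices with distinct positive nodes are nonsingular. Hence any $d$ vectors from the group of $e$ span the coordinate space of $\{0,1\}\cup\Gamma(e)$.

Run the supposed algorithm on $w_p=K\omega_p$, with $K$ from Lemma 10. Its guarantee is invariant under scaling the integrand and adding constants. It therefore applies to the function $g$ of that lemma, for which $\sigma^2\le2$.

In case (i), the coordinate space of $\{0,1\}\cup\Gamma(T)$ has dimension at most $k$. By (11), $\rho_k\le1-\alpha+2\delta$. A successful output then has $\rho(V)<1-3\delta$, and (11) gives $|\mathcal I(V)|>2\delta N$.

In case (ii), let $V$ be any subspace with $\dim V\le ak$. Let $T$ consist of those $e$ that have at least $d$ indices in $\mathcal I(V)$. Lemma 10 gives $|\Gamma(T)|\le\dim V\le(1-\delta)n$, so $|T|<\delta|E|$. Hence
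$$|\mathcal I(V)|\le\delta\nu|E|+d|E|\le2\delta N .$$

Both $\dim V$ and $|\mathcal I(V)|$ are computable in polynomial time. So the two cases can be distinguished, which contradicts (BK). ∎

## 9. Conclusions

- No fixed factorization reduces the effective dimension consistently, but an algorithm does. Under (B1) or (B2) it matches the best factorization within a factor of two in truncation dimension and in residual variance, up to a prescribed additive tolerance.

- If any factorization gives a linear two-stage integrand truncation dimension two at level $\varepsilon$, the computed one gives $d_S\le d_T\le2$ at level $3\varepsilon+\delta$. This is the effective dimension condition used in the ANOVA-based QMC error analysis.

- The degrees of our polynomial cost bounds are large. We have not optimized them, analyzed rounding errors or made numerical tests. Theorem 11 is conditional and concerns mixed-integer recourse.

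- We have not treated integrands whose superposition dimension can be made small although their truncation dimension cannot (cf. Ba et al. 24). We know of no comparable guarantee for that problem.
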